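# Exactly Independent Screening and Testing of Large-scale Mediation Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chan (2026) turn the two pathway p-values of a mediation hypothesis into a screening p-value and a testing p-value that become independent as the sample grows. We ask whether this independence can hold exactly, at every sample size and every strength of the non-null path. It can, and the cost is one logarithmic factor. More generally, we construct a version of Rényi's representation of $K$ ordered p-values that stays exact when an unknown subset of them is arbitrary, and we show that the optimal total loss is $K-1$ powers of a logarithm. For two paths we also find the sharp constant. The resulting two-stage procedures control the false discovery rate in finite samples for any data-adaptive screening threshold. Unlike sample splitting, they keep the full-sample exponential rates of both p-values.

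**Keywords:** E-values; False discovery rate; Mediation testing; Partial conjunction; Rényi representation.

## 1. Introduction

Molecular studies often ask which of many candidates $M_1,\dots,M_J$ transmit the effect of an exposure to an outcome. Candidate $j$ has an exposure–mediator coefficient $\delta_j$ and a mediator–outcome coefficient $\beta_j$, with p-values $p_{1j}$ and $p_{2j}$. The hypothesis $H_{0j}:\delta_j\beta_j=0$ covers the global null, where both coefficients vanish, and two partial nulls, where one coefficient is an unknown nuisance parameter.

Testing with $\max(p_{1j},p_{2j})$ is very conservative when most candidates are global nulls. Dai et al. (2022) and Liu and Lin (2026) estimate the null rejection rate and control the false discovery rate (FDR) asymptotically. Bogomolov and Heller (2018), Wang et al. (2022) and Deng et al. (2023) obtain finite-sample error bounds for particular filtering or masking schemes.

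The most flexible remedy is to filter on a statistic that is independent of the test under the null (Bourgon et al., 2010). The filter may then be chosen freely, and the second stage needs no adjustment. Xu and Chan (2026) apply this idea to mediation. From the ordered p-values $p_{(1)}\le p_{(2)}$ they form

$$
p^*_{1/2}=1-(1-p_{(1)})^2,\qquad p^*_{2/2}=\frac{p_{(2)}-p_{(1)}}{1-p_{(1)}}. \tag{1}
$$

They screen on the first and test with the second. Under the global null these are independent uniform variables by Rényi's (1953) representation. Under a partial null they are independent only in the limit, where $p^*_{1/2}$ degenerates to zero. Indeed, if the non-null p-value equals $y$, then $p^*_{2/2}$ is a function of $p^*_{1/2}$ whenever $p_{(1)}<y$. Djordjilović et al. (2020) showed, for a related procedure, that such dependence can break finite-sample error control.

We ask whether some pair resembling (1) is *exactly* independent under the whole composite null, and how close to (1) it can be. The closest results we know concern a single test. Van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021) study mediation tests with constant null rejection probability, and Liang et al. (2022) obtain approximately uniform p-values by conditioning on the most significant statistics. These do not supply an exactly independent screening p-value. Sample splitting does give independence (Cox, 1975), and Gui et al. (2026) choose the split adaptively, but each stage then sees only a fraction of the data.

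We show that no fraction of the data need be given up. We solve the problem for any number $K$ of paths, which also covers partial conjunction hypotheses (Benjamini and Heller, 2008). Section 2 gives the constructions, matching lower bounds and the FDR guarantee. Section 3 makes the comparison with sample splitting, and Section 4 discusses limitations. Proofs are collected in the Supplementary Material.

## 2. Methods

Fix $K\ge2$ and drop the index $j$. A *transform* is a possibly randomized map from $(p_1,\dots,p_K)\in(0,1]^K$ to $(T_1,\dots,T_K)\in[0,1]^K$. We call it **exact** if the following holds for each $k=0,\dots,K-1$:

> If any $k$ inputs are held at arbitrary values and the others are independent and uniform, then $T_{k+1},\dots,T_K$ are independent and uniform, and are independent of $(T_1,\dots,T_k)$.

The transform is told neither $k$ nor which inputs are held. For $K=2$, this says that $T_1$ is uniform under the global null, and that $T_2$ is uniform and independent of $T_1$ under every mediation null.

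We measure efficiency in the Gaussian model

$$
p_i=2\Phi(-|Z_i|),\qquad Z_i\sim N(\sqrt n\,\theta_i,1)\ \text{ independently}. \tag{2}
$$

A transform is **Gaussian-exact** if the conclusion above holds in (2) whenever at least $K-k$ of the $\theta_i$ vanish. Our constructions are exact, while our lower bounds assume only Gaussian-exactness.

The first construction uses a *calibrator*, that is, a nonincreasing function $f\ge0$ on $(0,1]$ with $\int f\le1$. These are the functions that convert p-values into e-values (Vovk and Wang, 2021).

Put $C=8K$ and call $x$ *small* if $x\le1/C$. For small $x$, let $v(x)=\max\{1,f(x)/C\}$ and define two probability densities in $t\in(0,1]$:

$$
\rho(t\mid x)=v(x)\,\mathbb I\{t\le 1/v(x)\},\qquad
\rho_1(t\mid x)=\Big[v(x)+\{1-Cx\,v(x)\}\frac{2t}{(Cx)^2}\Big]\mathbb I\{t\le Cx\}.
$$

For a list $a$ of small values, sorted as $a_1\le\dots\le a_j$, put $R_0=1$ and

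$$
R_r(t\mid a)=\rho_1(t_1\mid a_1)\prod_{l=2}^r\rho(t_l\mid a_l),\qquad 1\le r\le j .
$$

Each $R_r$ is a density on $(0,1]^K$ that depends only on $t_1,\dots,t_r$. We write $R_r(t\mid a,z)$ when the lists $a$ and $z$ are merged and sorted. Finally, let $\nu(dz)=dz/(1-1/C)$ on $(0,1/C]$.

> **Algorithm 1: Exact Rényi transform**
>
> 1. Let $a$ be the list of small inputs, and let $j$ be its length.
> 2. Draw $(T_1,\dots,T_K)$ from the density
>
> $$
> D(t\mid a)=\sum_{m=0}^{K-j}\binom{K-j}{m}\sum_{i=0}^m(-1)^i\binom mi\int R_{j+i}(t\mid a,z_1,\dots,z_m)\,\nu^{\otimes m}(dz). \tag{3}
> $$

The term $m=0$ is $R_j(t\mid a)$, which passes the evidence in each small input to the corresponding output. The other terms cancel the dependence created when null inputs are small by chance.

The density $\rho$ is that of the randomized Markov p-value of Ramdas and Manole (2023). The alternating sum comes from the anchored decomposition of a multivariate function (Kuo et al., 2010). Liu and Lin (2026) use a related alternating sum to estimate error rates. Here the sum must also be nonnegative.

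**Theorem 1 (Existence).** *For every calibrator $f$, (3) is a probability density and Algorithm 1 is exact. For every input, with probability one,*

$$
T_1\le 8K\,p_{(1)},\qquad T_r\le \frac{8K}{f(p_{(r)})}\quad(r=2,\dots,K).
$$

For example, write $\ell(x)=2+\log(1/x)$. The calibrator $f(x)=2/\{x\ell(x)^2\}$ gives

$$
T_r\le 4K\,p_{(r)}\,\ell(p_{(r)})^2. \tag{4}
$$

In model (2) it follows that $\log T_r\le\log p_{(r)}+O_P(\log n)$, whereas $-\log p_{(r)}$ grows linearly in $n$ when at least $r$ paths are non-null. Every output therefore keeps the exponential rate of the corresponding ordered p-value.

The next result shows that the calibrator is forced by the problem.

**Theorem 2 (The cost of exactness).** *Suppose a Gaussian-exact transform always satisfies $T_r\le\phi_r(p_{(r)})$, where $\phi_1,\dots,\phi_K$ are positive and nondecreasing. Then, for $2\le k\le K$ and $0<u<1$,*

$$
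\int_{u<x_2<\dots<x_k<1}\ \prod_{r=2}^k\frac{dx_r}{\phi_r(x_r)}\ \le\ \frac{\phi_1(u)}{u}. \tag{5}
$$

*Consequently, the following hold for both exact and Gaussian-exact transforms.*

1. *Let $\phi$ be positive and nondecreasing. The bounds $T_1\le Ap_{(1)}$ and $T_r\le A\phi(p_{(r)})$, $r\ge2$, are attainable for some constant $A$ if and only if $\int_0^1dx/\phi(x)<\infty$.*
2. *Among exponents for which $T_r\le Ap_{(r)}\ell(p_{(r)})^{\gamma_r}$, $r=1,\dots,K$, is attainable for some $A$, the infimum of $\gamma_1+\dots+\gamma_K$ is $K-1$.*

Algorithm 1 places the loss on the testing p-values. For mediation one may prefer to keep the testing p-value of Xu and Chan and place the loss on the screen. This trade-off has a sharp constant. For $B>1$, let $B'\in(0,1)$ solve $B'e^{-B'}=Be^{-B}$, and put

$$
c^*(B)=\frac1{B-B'} .
$$

Thus $c^*(2)\approx0.63$, and $c^*(B)\to\infty$ as $B\downarrow1$.

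**Theorem 3 (Sharp trade-off for mediation).** *Let $K=2$ and $L=\log(1/p_{(1)})$. Limits are taken in model (2) as $n\to\infty$.*

1. *For every $B>1$ there is an exact transform that always satisfies*
$$T_1\le p_{(1)}\{c^*(B)(L+1)+4\},$$
*and for which $\mathbb P(T_2\le Bp^*_{2/2})\to1$ whenever $\theta_1\theta_2\ne0$.*
2. *If $0<c<c^*(B)$, no Gaussian-exact transform, even one depending on $n$, satisfies*
$$\mathbb P\big(T_1\le c\,p_{(1)}L,\ \ T_2\le Bp^*_{2/2}\big)\to1\quad\text{whenever }\theta_1\theta_2\neq0 .$$
3. *There is an exact transform with $T_1=O(p_{(1)}L\log L)$ as $p_{(1)}\to0$, and with $T_2/p^*_{2/2}\to1$ in probability whenever $\theta\ne(0,0)$.*

By part 2, the factor $\log L$ in part 3 cannot be replaced by a constant.

The transforms in Theorem 3 occasionally report a screening value smaller than $p_{(1)}$, together with a testing value drawn so as to cancel the dependence. Randomizing a selection step to protect later inference is familiar from Tian and Taylor (2018). Here the randomization removes the dependence entirely, under both partial nulls at once.

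Now apply an exact transform to each of $J$ pairs, with independent randomization. Stage 1 retains any set $I$ determined by $T_{11},\dots,T_{1J}$. An example is $I=\{j:T_{1j}\le t_\gamma\}$ with the adaptive threshold used by Xu and Chan. Stage 2 tests the retained hypotheses with the $T_{2j}$. Let $J_0$ be the set of true mediation nulls.

**Corollary 4 (Finite-sample FDR control).** *Suppose the null pathway p-values are independent and uniform, and are independent of the non-null ones, whose joint law is arbitrary. The Benjamini–Hochberg procedure at level $\alpha$ in Stage 2 has*

$$
\mathrm{FDR}=\alpha\,\mathbb E\frac{|I\cap J_0|}{|I|\vee1}.
$$

*The adaptive procedure of Storey et al. (2004), which is the default of Xu and Chan, has $\mathrm{FDR}\le\alpha$.*

The same proof applies to the hypothesis that fewer than $r$ of $K$ paths are non-null. One tests with $T_r$ and may screen on all of $T_1,\dots,T_{r-1}$.

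**Remark 5.** Theorem 1 does not need external randomness. A deterministic exact transform satisfies the same bounds with each $p_{(r)}$ replaced by $\min(2p_{(r)},1)$.

## 3. Comparison with Sample Splitting

Splitting the sample with pilot fraction $\tau$ multiplies the exponential rates of the screening and testing p-values by $\tau$ and $1-\tau$. The following example shows the effect on the sample size of a large study.

Fix $0<\sigma\le1/2$. In model (2), let $\lceil J^\sigma\rceil$ mediators have both means equal to $\sqrt{2a\log J}$, so that $a$ is proportional to the sample size. Let the others be global nulls, with all statistics independent. Stage 2 rejects a retained hypothesis when its testing p-value is at most $\alpha/|I|$. Power is the probability of rejecting a given true mediator.

**Proposition 6.** *Let $J\to\infty$.*

1. *The transform satisfying (4), with $t_\gamma=J^{-1/2}$, has power tending to one if $a>1/2$.*
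2. *Consider a split with any fixed $\tau\in(0,1)$, any common screening rule applied to each mediator's pilot statistics, and any valid mediation p-value computed from that mediator's remaining data. Its power can tend to one only if $a\ge(1+\sigma)/2$.*

With about $\sqrt J$ true mediators, the best such split needs at least 50% more observations asymptotically.

## 4. Discussion

The asymptotic independence used by Xu and Chan can be made exact without assumptions on the law of the non-null p-values. The price is a logarithmic factor, which for two paths can be placed on either stage but cannot be removed.

Our results describe what is possible, and the constructions are not tuned for practice. The logarithmic factors are substantial at moderate signal strengths, and we do not claim better power than the joint mirror or adaptive filtering procedures. The lower bounds concern exact independence and do not constrain methods that only seek error control.

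Exactness requires each null input to be uniform and independent of the other inputs. This holds for continuous exact tests from independent studies, and within a pair in the normal linear mediation model with known mediator variance. With the usual estimated variances it holds only asymptotically. For $K\ge3$, it remains open which allocations of the $K-1$ logarithms among the outputs are attainable.

# Supplementary Material

## S1. Proof of Theorem 1

Since $f$ is nonincreasing, $xf(x)\le1$. Hence $Cx\,v(x)\le1$ for small $x$, and $\rho$ and $\rho_1$ are probability densities on $(0,1]$.

**Domination.** Fix $t$ and put $w(z)=\max\{v(z),\rho_1(t_1\mid z)\}\ge1$. Then

$$
\int w\,d\nu\le\frac1{1-1/C}\left\{\int_0^{1/C}\Big(1+\frac{f(z)}C\Big)dz+\int_{t_1/C}^\infty\frac{2t_1}{C^2z^2}\,dz\right\}\le\frac4{C-1}=:\epsilon .
$$

We claim that, for $0\le i\le m$,

$$
R_{j+i}(t\mid a,z_1,\dots,z_m)\le R_j(t\mid a)\prod_{h=1}^m w(z_h). \tag{S1}
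$$

This is trivial if $j+i=0$ or if the left side vanishes. Otherwise let $b_1\le\dots\le b_{j+m}$ be the merged list. Since $b_l\le a_l$ for $l\le j$ and $v$ is nonincreasing, every indicator in $R_j(t\mid a)$ equals one. Since $v\ge1$, the left side is at most

$$
\rho_1(t_1\mid b_1)\prod_{l=2}^{j+m}v(b_l).
$$

If $j\ge1$ and $b_1=a_1$, this equals $R_j(t\mid a)\prod_h v(z_h)$. Otherwise $b_1$ is one of the $z_h$, and it is at most $\prod_{l\le j}v(a_l)\prod_h w(z_h)$. In that case (S1) follows because $v(a_1)\le\rho_1(t_1\mid a_1)$ when $j\ge1$.

**Nonnegativity and support.** For $m\ge1$, the positive and the negative coefficients $(-1)^i\binom mi$ each have total size $2^{m-1}$. By (S1), each integral in (3) lies between $0$ and $\epsilon^mR_j(t\mid a)$. Therefore

$$
|D-R_j|\le R_j\sum_{m\ge1}\binom{K-j}m2^{m-1}\epsilon^m\le R_j\,\frac{(1+2\epsilon)^K-1}2\le R_j .
$$

The last step uses $2K\epsilon=8K/(8K-1)\le16/15<\log3$. Thus $0\le D\le2R_j$.

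Each term of (3) with $m\ge1$ integrates to zero in $t$, because $\sum_i(-1)^i\binom mi=0$. So $D$ is a probability density that vanishes wherever $R_j$ does. This proves the stated bounds for $r\le j$. For $r>j$ we have $p_{(r)}>1/C$, and the bounds exceed one.

**Exactness.** Hold $k$ inputs fixed. Let $a$ be the list of those that are small, let $j$ be its length, and put $g=k-j$ and $N=K-k$. Splitting according to the number $b$ of small uniform inputs, the density of $T$ is

$$
(1-1/C)^N\sum_{b=0}^N\binom Nb\int D(t\mid a,y_1,\dots,y_b)\,\nu^{\otimes b}(dy).
$$

Substitute (3) and put $H_{M,l}(t)=\int R_{j+l}(t\mid a,z_1,\dots,z_M)\,\nu^{\otimes M}(dz)$. The density becomes

$$
(1-1/C)^N\sum_{b,m,i}\binom Nb\binom{N+g-b}m(-1)^i\binom mi H_{b+m,\;b+i}(t).
$$

The coefficient of $H_{M,l}$ in this sum is the coefficient of $\omega^M\zeta^l$ in

$$
\sum_{b=0}^N\binom Nb(\omega\zeta)^b(1+\omega-\omega\zeta)^{N+g-b}=(1+\omega)^N(1+\omega-\omega\zeta)^g .
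$$

It vanishes for $l>g$. Only $R_j,\dots,R_{j+g}=R_k$ remain, so the density of $T$ depends on $t_1,\dots,t_k$ alone. This is the required property. ∎

## S2. Proof of Theorem 2

We first record a consequence of completeness.

**Lemma S1.** *A Gaussian-exact transform has the property defining exactness for Lebesgue-almost every value of the held inputs.*

*Proof.* The case $k=0$ is immediate. Otherwise fix a set of $k$ held coordinates, and boxes $E\subset[0,1]^k$ and $F\subset[0,1]^{K-k}$ with rational corners. Writing $\mathbb P_x$ for the law when the held inputs equal $x$, put

$$
\psi(x)=\mathbb P_x(T_{\le k}\in E,\ T_{>k}\in F)-|F|\,\mathbb P_x(T_{\le k}\in E).
$$

As a function of the corresponding $Z_i$, this is bounded and has mean zero for every mean vector. By completeness of the normal location family, it vanishes almost everywhere. There are countably many boxes, and they determine the joint law. ∎

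Fix $u$ and set $x_1=u$. For $u<x_2<\dots<x_r<1$, hold $p_l=x_l$ for $2\le l\le r$, and let all other inputs, including $p_1$, be uniform. Define

$$
G_r(x_2,\dots,x_r)=\mathbb P\{T_l\le\phi_l(x_l)\text{ for all }l\le r\}.
$$

Exactly $r-1$ inputs are held. Lemma S1 therefore gives, almost everywhere,

$$
\frac{G_r}{\phi_r(x_r)}\le\mathbb P\{T_l\le\phi_l(x_l)\text{ for all }l<r\mid p_2=x_2,\dots,p_r=x_r\}.
$$

The right side integrates over $x_r\in(0,1)$ to $G_{r-1}$. Hence

$$
\int_{x_{r-1}}^1\frac{G_r}{\phi_r(x_r)}\,dx_r\le G_{r-1}.
$$

Also $G_1\le\phi_1(u)$, because $T_1$ is uniform under the global null. Finally $G_k\ge u$, because $p_1\le u$ forces $p_{(l)}\le x_l$ for all $l\le k$. Integrating successively in $x_k,\dots,x_2$ proves (5).

For part 1, take $k=2$ in (5) and let $u\downarrow0$ to obtain $\int_0^1dx/\phi(x)\le A^2$. Conversely, if the integral is finite, apply Theorem 1 with $f$ proportional to $1/\phi$.

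For part 2, let $\phi_r(x)=\sup_{y\le x}Ay\ell(y)^{\gamma_r}$, which equals $Ax\ell(x)^{\gamma_r}$ near zero. Take $k=K$ and restrict the integral in (5) to $x_K<\sqrt u$. As $u\downarrow0$, the restricted integral has order $\ell(u)^{K-1-\gamma_2-\dots-\gamma_K}$, while the right side has order $\ell(u)^{\gamma_1}$. Thus $\sum_r\gamma_r\ge K-1$.

Conversely, $f(x)=\epsilon/\{x\ell(x)^{1+\epsilon}\}$ is a calibrator for $0<\epsilon\le1$. Theorem 1 then attains the exponents $(0,1+\epsilon,\dots,1+\epsilon)$. ∎

## S3. Proof of Theorem 3

### A family of exact transforms

Write $L(s)=\log(1/s)$ and $s_0=e^{-5}$. For $s\le s_0$, abbreviate $L=L(s)$ and put

$$
d=sL^3<1,\qquad w(s)=1-5/L .
$$

Set $w(s)=0$ for $s>s_0$. For each $s\le s_0$, take a function $\eta_s$ supported in $[1/L,L]$ and a number $c_s$, measurably in $s$, such that

$$
0\le\eta_s\le c_s\le L,\qquad\int\eta_s(\kappa)\,d\kappa\le1,\qquad\int\frac{\eta_s(\kappa)}\kappa\,d\kappa\le1. \tag{S2}
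$$

Set $c_s=0$ for $s>s_0$. In the following definitions $t,x,y\in[0,1]$, and the subscript $s$ is suppressed.

Let $h^0(t,y)=y^{-1}\eta(t/y)\,\mathbb I(y\ge d)$. By (S2), the deficits

$$
r(y)=1-\int h^0(t,y)\,dt,\qquad\tilde r(t)=1-\int h^0(t,y)\,dy
$$

lie in $[0,1]$. They have a common integral $m$, and $m\ge d$ because $r=1$ on $[0,d)$. Hence

$$
h(t,y)=h^0(t,y)+\tilde r(t)r(y)/m
$$

integrates to one in each variable. Next define

$$
g(t;x,y)=\frac{\eta(t/y)}d\,\mathbb I(y\ge d,\ xy\le d)+\frac{\tilde r(t)r(y)}m,\qquad \bar g(t;x)=\int g(t;x,y)\,dy .
$$

Then $\int g\,dx=h(t,y)$, $\int\bar g\,dx=1$, and $0\le g\le(L+1)/d$. Put

$$
M(x,y)=\frac{c_s}d\,\mathbb I(xy\le d)\{1+\mathbb I(L^{-2}\le x/y\le L^2)\}+\frac{r(x)+r(y)}m .
$$

The values $\eta(t/x)$ and $\eta(t/y)$ can both be nonzero only if $L^{-2}\le x/y\le L^2$. So $g(t;x,y)+g(t;y,x)\le M(x,y)$ for every $t$. It follows that the symmetric function

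$$
\Delta(t;x,y)=M(x,y)-g(t;x,y)-g(t;y,x)+\bar g(t;x)+\bar g(t;y)
$$

satisfies $0\le\Delta\le4(L+1)/d$. Integrating in $x$ gives

$$
h(t,y)+\int\Delta(t;x,y)\,dx=1+\int M(x,y)\,dx, \tag{S3}
$$

whose right side does not depend on $t$.

The set $\{xy\le d\}$ has area $d(1+L-3\log L)$ in the unit square. Its part with $L^{-2}\le x/y\le L^2$ has area at most $2d\log L$. Thus

$$
\iint\Delta\,dx\,dy=\iint M\,dx\,dy\le c_s(1+L-\log L)+2\le c_sL+2. \tag{S4}
$$

Write $U=p_{(1)}$, $[p]_s=(p-s)/(1-s)$, and $q=[p_{(2)}]_U=p^*_{2/2}$. Generate $(\Lambda,T_2)$ from the sum of the following three measures.

- **(i)** With probability $w(U)$, set $\Lambda=U$ and draw $T_2$ from $h_U(\cdot,q)$.
- **(ii)** On $s<U\wedge s_0$, give $(\Lambda,T_2)=(s,t)$ the density $w(s)(1-s)^{-1}\Delta_s(t;[p_1]_s,[p_2]_s)$.
- **(iii)** With the remaining probability, set $\Lambda=U$ and draw $T_2$ uniformly.

This is well defined. Since $4(L+1)/(1-s)\le5L$ for $s\le s_0$, the mass of (ii) is at most

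$$
\int_0^{U\wedge s_0}\frac{5\,ds}{sL(s)^2}=\frac5{L(U\wedge s_0)}=1-w(U).
$$

To check exactness, hold $p_2=y$ and let $p_1$ be uniform. Branch (iii) contributes a measure under which $T_2$ is uniform given $\Lambda$. So does branch (i) on $\{p_1>y\}$, because there $\Lambda=y$, the variable $[p_1]_y$ is uniform, and $\int h_y(t,x)\,dx=1$.

Branch (i) on $\{p_1<y\}$ and branch (ii) together have density

$$
w(s)\Big\{h_s(t,[y]_s)+\int_0^1\Delta_s(t;x,[y]_s)\,dx\Big\},\qquad s<y\wedge s_0 .
$$

By (S3), this does not depend on $t$. Hence $T_2$ is uniform and independent of $\Lambda$. The same holds when $p_1$ is held, by symmetry, and under the global null, by integration over $y$.

Under the global null, branches (i) and (iii) together contribute density at most $2$ to $\Lambda$. By (S4), branch (ii) contributes at most $c_sL(s)+2$. Let $F$ be the resulting continuous distribution function and set $T_1=F(\Lambda)$. The pair $(T_1,T_2)$ is exact. Since $\Lambda\le U$,

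$$
T_1\le\int_0^U\{c_sL(s)+4\}\,ds. \tag{S5}
$$

### Parts 1 and 3

Let $\lambda(z)=-\log\{2\Phi(-z)\}$ for $z\ge0$. Then $\lambda(0)=0$, and the standard Mills ratio bounds give $z\le\lambda'(z)\le z+1$.

Suppose $\theta\ne(0,0)$. Then $L(U)$ has order $n$ in probability, so branch (i) is used with probability tending to one. Let $z_+\ge z_-$ be the ordered values of $|Z_1|,|Z_2|$. The density of $|Z_1|-|Z_2|$ is at most one, so $z_+-z_-\ge n^{-1/4}$ with probability tending to one. On that event,

$$
\log(p_{(2)}/U)\ge(z_+^2-z_-^2)/2\ge z_+n^{-1/4}/2,
$$

and $z_+$ has order $\sqrt n$. Therefore, with probability tending to one,

$$
q\ge p_{(2)}-U\ge UL(U)^3 . \tag{S6}
$$

For part 1, take $c_s=c^*(B)$ and $\eta_s=c^*(B)\,\mathbb I_{[B',B]}$ when $L(s)\ge\max\{c^*(B),B,1/B'\}$. Take both to be zero otherwise. Condition (S2) holds because $\log(B/B')=B-B'$, and (S5) gives the stated bound on $T_1$.

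If $\theta_1\theta_2\ne0$, then $q\le1/B$ with probability tending to one. Together with (S6), this gives $r(q)=0$. In branch (i) we then have $T_2/q\in[B',B]$.

For part 3, take $c_s=\log L(s)$ and $\eta_s=c_s\,\mathbb I_{[1,\,1+1/c_s]}$. Then (S2) holds, and (S5) gives $T_1=O\{UL(U)\log L(U)\}$.

For every $\epsilon>0$ we have $\mathbb P(q>1-\epsilon)\le\mathbb P(p_{(2)}>1-\epsilon)\le2\epsilon$, and $c_U\to\infty$ in probability. So $q(1+1/c_U)\le1$ with probability tending to one. Again $r(q)=0$, and in branch (i) we have $T_2/q\in[1,1+1/c_U]$.

### Part 2

Suppose the stated probability tends to one under every alternative. Fix $0<\epsilon<1$ and put $c'=(1+\epsilon)c$. Let $Q_n$ be the joint law of inputs and outputs when, independently,

$$
\log(1/p_1)\sim\mathrm{Unif}[n,(1+\epsilon)n],\qquad\log(1/p_2)\sim\mathrm{Unif}[0,n].
$$

Under $Q_n$ we have $p_1\le p_2$, and the inputs have density $1/(\epsilon n^2xy)$ on their support.

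We first compare $Q_n$ with the Gaussian alternatives. Integrating the density of $|Z_i|$ over $\theta_i\in(0,3)$ gives at least

$$
n^{-1/2}\{\Phi(z)-\Phi(z-3\sqrt n)\}\ge\frac1{3\sqrt n},\qquad0\le z\le2\sqrt n .
$$

On this range $\lambda'\le3\sqrt n$, and $\lambda(2\sqrt n)\ge2n$. The integrated density of $\log(1/p_i)$ is therefore at least $1/(9n)$ on $[0,2n]$. Hence

$$
Q_n\le\frac{81}\epsilon\int_{(0,3)^2}\mathbb P_{n,\theta}\,d\theta .
$$

Since $p^*_{2/2}\le p_{(2)}$, dominated convergence gives $Q_n(G)\to1$, where

$$
G=\{T_1\le c'np_1,\ T_2\le Bp_2\}.
$$

Put $\kappa=T_2/p_2$, and let $\mathbb E_0$ denote expectation under the global null. Each partial null yields one constraint on $\kappa$.

*Holding $p_2$.* On $G$ we have $1/p_1\le\chi(T_1)$, where

$$
\chi(s)=\min\{e^{(1+\epsilon)n},\,c'n/s\}\,\mathbb I(s\le c'ne^{-n}),\qquad\int_0^\infty\chi(s)\,ds=c'n(1+\epsilon n).
$$

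Let $W$ be an open interval. By Lemma S1 and the uniformity of $T_1$ under the global null,

$$
Q_n(G,\ \kappa\in W)\le\frac1{\epsilon n^2}\int_0^1\mathbb E_0\big[\chi(T_1)\,\mathbb I(T_2\in yW)\mid p_2=y\big]\frac{dy}y
\le\frac{|W|}{\epsilon n^2}\int_0^\infty\chi\ \longrightarrow\ c'|W| .
$$

*Holding $p_1$.* For $0<b<1$, Lemma S1 gives

$$
\mathbb E_{Q_n}\frac{\mathbb I(\kappa>b)}\kappa\le\frac1{\epsilon n^2}\int_{e^{-(1+\epsilon)n}}^{e^{-n}}\mathbb E_0\Big[\frac{\mathbb I(T_2>be^{-n})}{T_2}\,\Big|\,p_1=x\Big]\frac{dx}x=1+\frac{\log(1/b)}n .
$$

Along a subsequence, the law of $\kappa$ under $Q_n$ converges weakly to a probability law $\pi$ on $[0,B]$. By the portmanteau theorem and the two constraints, $\pi$ has a density bounded by $c'$, and $\int\kappa^{-1}d\pi\le1$.

Among laws on $[0,B]$ with density at most $c'$, this integral is smallest for the uniform law on $[B-1/c',B]$. The average of $1/\kappa$ over $[B-w,B]$ increases strictly with $w$, and it equals one at $w=B-B'$. Thus $1/c'\le B-B'$. Letting $\epsilon\downarrow0$ gives $c\ge c^*(B)$, a contradiction. ∎

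## S4. Proofs of Corollary 4 and Remark 5

**Corollary 4.** Condition on all non-null pathway p-values. The $J$ output pairs are then independent. For $j\in J_0$, exactness makes $T_{2j}$ uniform and independent of $T_{1j}$.

Condition further on every $T_{1j}$, and on $T_{2j}$ for $j\notin J_0$. The set $I$ is now fixed, and the null testing p-values are still independent and uniform. In this setting the Benjamini–Hochberg procedure has FDR equal to $\alpha$ times the proportion of nulls, and the adaptive procedure has FDR at most $\alpha$ (Storey et al., 2004, Theorems 2 and 3). Taking expectations proves the corollary. ∎

**Remark 5.** We use a continuous form of the parity extractor (Chor et al., 1985). Locate each $p_i$ in its dyadic cell $(2^{-m-1},2^{-m}]$, and let $\xi_i\in(0,1]$ be its relative position there. Put $\xi=\sum_i\xi_i\bmod1$. Whenever one input is uniform and independent of the rest, $\xi$ is uniform and independent of all the cells.

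Split the binary digits of $\xi$ into $K+1$ independent uniform variables. Use $K$ of them to redraw the inputs uniformly within their cells, and use the last to run Algorithm 1 on the redrawn inputs. The redrawn null inputs are independent and uniform, and are independent of the other redrawn inputs. Exactness therefore follows from Theorem 1. Each redrawn input is at most $\min(2p_i,1)$, which gives the bounds. ∎

## S5. Proof of Proposition 6

For a true mediator, both pathway p-values equal $J^{-a+o_P(1)}$. By Theorem 1 and (4), both outputs are at most $J^{-a+o_P(1)}$. Moreover,

$$
\mathbb E|I|\le J^{1/2}+\lceil J^\sigma\rceil\le3J^{1/2}.
$$

Part 1 follows from Markov's inequality.

For part 2 we use a consequence of the Neyman–Pearson lemma. Suppose two normal means, with identity covariance, are at distance $\sqrt{2c\log J}$. An event of probability at least $1/2$ under one has probability at least $\Phi(-\sqrt{2c\log J})=J^{-c-o(1)}$ under the other.

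If the power tends to one, each true mediator passes the screen with probability tending to one. Each global null then passes with probability at least $J^{-2\tau a-o(1)}$. By independence, $\mathbb P(|I|\ge J^b)\to1$ for every $b<\max(\sigma,1-2\tau a)$.

The testing p-value of a true mediator must therefore be at most $\alpha J^{-b}$ with probability tending to one. Compare with the null obtained by setting one of its means to zero, under which this event has probability at most $\alpha J^{-b}$. This gives $b\le(1-\tau)a$. Hence

$$
(1-\tau)a\ge\sigma\qquad\text{and}\qquad(1+\tau)a\ge1 .
$$

Adding these inequalities yields $2a\ge1+\sigma$. ∎
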